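# Quartet-Learnable Noisy-Or Networks Can Require Superpolynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Jernite, Halpern and Sontag (2013) learn a bipartite noisy-or network by finding singly-coupled quartets and subtracting off the latent variables behind them. The exponent in their sample bound grows linearly with the number of subtraction rounds. We show that no estimator can avoid this growth. As a result, learning the structure of quartet-learnable, rank-testable networks with $m$ observed variables takes $m^{\Omega(\log m)}$ samples when the priors, edge strengths and rank gap may be inverse polynomial in $m$. The same holds with any larger fixed number of singly-coupled children. For networks with five such children and priors below a fixed inverse polynomial, we prove a matching upper bound at every depth, using an estimator that need not be efficient. We also determine, up to a constant factor, the sample complexity of structure learning when no subtraction is needed.

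## 1 Introduction

We study how much data is needed to discover the hidden causes in a bipartite noisy-or network. Jernite, Halpern & Sontag (2013), henceforth JHS, showed how to discover a latent variable that has four children, no two of which share another parent. Removing its influence may expose such a quartet for another variable. A network is *quartet-learnable* if this process reaches every latent variable, and its *depth* $d$ is the number of rounds of removal.

Suppose that the priors, the edge strengths and the other numerical parameters are at least $1/K$. In the analysis of JHS, each round multiplies the estimation error by a power of $K$, so their sample bound contains a factor $K^{\Theta(d)}$. This could be an artifact of their algorithm, which uses only fourth-order moments and never revises an estimate. We give three results on how far their bounds can be improved.

- **The exponent must be linear in the depth.** For $K\ge 2^{Cd}$, with $C$ a constant, we construct two networks that meet the assumptions of JHS, have different numbers of latent variables, and are within $K^{-\Omega(d)}$ in total variation. This gives the $m^{\Omega(\log m)}$ lower bound.
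- **For rare latent variables, the exponent saturates.** If each of the $n$ latent variables has five singly-coupled children at its turn, and the priors are below a fixed inverse polynomial, then exponent $O(\log n)$ suffices at any depth. Our lower bound holds within this class, so it is tight there.
- **At depth zero, we find the optimal rate.** It does not involve the rank test, and a polynomial-time algorithm using third-order moments attains it.

The lower bound cancels the influence of one latent variable by slightly changing the priors of others. The difficulty is that each cancelling variable needs a quartet of its own, and that quartet reveals the change. We make the quartet weak and cancel what it reveals with further variables, whose priors need to move much less.

**Related work.** Subtracting off is due to Halpern & Sontag (2013), whose upper bound for known structure is also exponential in the depth. Arora *et al.* (2017) approximately recover networks with random weights and small priors in polynomial time. Our upper bound for rare variables borrows their expansion of log-moments into rank-one terms and their random splitting of the observed variables. Its dimension count is in the spirit of Kruskal (1977) and Bhaskara *et al.* (2014). Recovering latent variables from overlapping cliques goes back to Martin & VanLehn (1995). Gu (2025) and Lee & Gu (2025) prove population identifiability of more general bipartite models under pure-child and triangular conditions.

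We know of no published sample lower bound for quartet-learnable networks. Moment matching gives exponential lower bounds for mixtures (Rabani *et al.*, 2012; Gordon *et al.*, 2023), but the components there need no children of their own. Bresler *et al.* (2019) add hidden units one at a time to control the interactions of a Boltzmann machine, which resembles our cancellation step. Balanov *et al.* (2026) relate weak-signal sample complexity to the first order at which two likelihoods differ. Our construction delays such a difference while keeping every latent variable discoverable.

**Background.** A network has $n$ independent binary latent variables and a set $\mathcal O$ of $m$ observed ones. A latent variable $U$ has a prior $p_U\in[p_{min},1/2]$, odds $t_U=p_U/(1-p_U)$, and a vector $f_U$ of failure probabilities. Its children are the $a$ with $f_{U,a}<1$, and they satisfy $f_{min}\le f_{U,a}\le 1-\eta$. Each observed variable has a leak $\nu_a$ and is off with probability at least $n_{min}$. The *structure* is the family of child sets.

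We identify a vector $g$ with the function $g(S)=\prod_{a\in S}g_a$. The probability that all of $S\subseteq\mathcal O$ is off is

$$N(S)=\prod_{a\in S}(1-\nu_a)\prod_U\frac{1+t_Uf_U(S)}{1+t_U}.\tag{1}$$

The next two definitions are those of JHS, who take $k=4$.

**Definition 1.** *A network is $k$-learnable at depth at most $d$ if its latent variables can be divided into rounds $0,\dots,d$, and each $U$ given a set $Q_U$ of $k$ children, so that no other variable of the same or a later round has two children in $Q_U$.*

We order the latent variables by round, breaking ties arbitrarily. A set is *private* to $U$ if it contains at least two points of $Q_U$.

**Definition 2.** *Take four observed variables $a_1,\dots,a_4$, and a set of latent variables containing a parent of all four and a different parent of both $a_2$ and $a_3$. Delete the other latent variables, keeping the leaks. The $4\times4$ joint probability matrix of $(a_1,a_2)$ against $(a_3,a_4)$ is a test matrix. The network is $\zeta$-rank-testable if every test matrix has three eigenvalues of modulus at least $\zeta$.*

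Let the *width* $W$ bound the number of variables subtracted from any one quartet. The sample bound in Theorem 2 of JHS is

$$O\left(\Big(\frac{W4^W}{f_{min}^{18}\,\eta^{6}\,n_{min}^{28}\,p_{min}^{13}}\Big)^{2d}\max\Big(\frac1{\zeta^8},\frac1{n_{min}^8\,p_{min}^2\,\eta^8}\Big)\log\frac{2m}\delta\right).\tag{2}$$

We use it only for comparison. Unless an error probability $\delta$ is given, learning means recovering the structure with probability at least $2/3$.

## 2 Hiding a latent variable

We build networks $G$ and $G'$ with the same leaks and failure probabilities, and with odds $t_U$ and $t'_U$. One variable $X$ has $t'_X=0$, so it is absent from $G'$. By Eq. 1,

$$N_G=N_{G'}\,e^{D-D(\emptyset)},\qquad D=\sum_U\big[\log(1+t_Uf_U)-\log(1+t'_Uf_U)\big].\tag{3}$$

There are two tasks: to make $D$ small, and to make both networks rank-testable. Proofs are in the supplementary material.

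### 2.1 Cancelling one term at a time

Fix $k\ge4$ and $d\ge1$, and let $A=(4k)^k$. Choose an integer $L$ and positive reals $\eta,t,\tau$ with

$$L\ge\max\big(A^2,(k+2)^d\big),\qquad \eta\le\frac1{2kL},\qquad t\le\frac1{2L},\qquad \tau\le\frac t{2A}.\tag{4}$$

Put $\lambda=A/L$. We use one weak edge, with failure probability $z_0=1-\eta$, and $k$ stronger ones, with $z_j=(1-\eta)^{jL}$ for $1\le j\le k$. On a block of $k$ children, having no edges is the same as having weak edges, up to a small correction made of stronger ones.

**Lemma 1.** *There are reals $\alpha_0,\dots,\alpha_k$, with $|\alpha_0|\le A$ and $|\alpha_j|\le\lambda$ for $j\ge1$, such that $\sum_j\alpha_jz_j^i=1$ for $i=0,\dots,k$.*

Algorithm 1 maintains a list of *terms* $c\,g$ whose sum is $D$. Here $c$ is real and $g$ is a vector. Each term has a *level* that records how small it is. When observed variables are added, old vectors are extended by ones.

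> **Algorithm 1** HIDE
>
> 1. Create $X$ with a block $Q_X$ of $k$ fresh children, each with failure probability $z_0$. Set $t_X=\tau$ and $t'_X=0$. For each $r\ge1$, list $\frac{(-1)^{r-1}}r\tau^rf_X^r$ at level $r-1$.
> 2. For $\ell=0,\dots,d-1$, and for each listed term $c\,g$ of level $\ell$:
>    - Create a block $Q$ of $k$ fresh observed variables. For $0\le j\le k$, let $g_j$ equal $z_j$ on $Q$ and $g$ elsewhere.
>    - Create $U$ with $Q_U=Q$, $f_U=g_0$, $t_U=t$ and $t'_U=t+c\alpha_0$.
>    - Delete $c\,g$. For $1\le j\le k$, list $c\alpha_j\,g_j$ at level $\ell+1$.
>    - For each $r\ge2$, list $\frac{(-1)^{r-1}}r\big(t^r-(t'_U)^r\big)g_0^r$ at level $\ell+r-1$.
> 3. Return $G$, with odds $t_U$, and $G'$, with odds $t'_U$ and without $X$.

**Lemma 2.** *The two networks have at most $(k+2)^d$ latent and $k(k+2)^d$ observed variables, and are $k$-learnable at depth at most $d$. Every failure probability is $(1-\eta)^h$ for an integer $0\le h\le L^2$, and $|t_U-t'_U|\le A\tau$. For any common leaks, the total variation distance between their observed distributions is at most $L^{-d/2}$.*

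### 2.2 Making the networks rank-testable

Definition 2 ranges over exponentially many sets of latent variables, so genericity alone does not give an inverse polynomial $\zeta$. We use integrality instead. Let $s_3(M)$ be the sum of the principal $3\times3$ minors of a test matrix $M$. It is the third elementary symmetric function of the eigenvalues, all of which have modulus at most 1. Hence the third largest modulus is at least $|s_3(M)|/4$.

**Lemma 3.** *Fix $e_1,e_2,e_3>1$ such that $1,e_1,e_2,e_3$ are linearly independent over $\mathbb Q$. There is a constant $B_0$ such that the following holds for all $L\ge2$ and $0<\gamma\le L^{-B_0}$. Suppose that a network has at most $L$ latent variables, all leaks equal to $\gamma$, failure probabilities $(1-\gamma^{e_1})^h$ with integers $0\le h\le L^2$, and priors in $\{\gamma^{e_2},\gamma^{e_3}\}$. If its smallest prior is $\gamma^e$, then every test matrix satisfies*

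$$|s_3(M)|\ge\tfrac12\gamma^{12+6e_1+6e}.$$

## 3 Sample complexity analysis

Lemmas 2 and 3 give our main result.

**Theorem 1.** *Fix $k\ge4$ and $b\ge1$. There is a constant $C$ such that, for every $d\ge1$ and $K\ge2^{Cd}$, there are networks $G,G'$ with at most $n=(k+2)^d$ latent and $kn$ observed variables that have the following properties.*

1. *Both are $k$-learnable at depth at most $d$ and $1/K$-rank-testable.*
2. *Both have $p_{min},\eta\ge1/K$ and $f_{min},n_{min}\ge1/2$, and all priors are at most $(\eta/n)^b$.*
3. *$G'$ is obtained from $G$ by deleting one latent variable and changing the other priors.*
4. *Their observed distributions are within $K^{-d/C}$ in total variation.*

*Any estimator that learns both structures needs at least $K^{d/C}/3$ samples.*

For fixed $d$, the size and width of these networks stay bounded as $K\to\infty$. So any replacement for Eq. 2 of the form $F(d,W,m)\,K^{\phi(d)}$ must have $\phi(d)=\Omega(d)$, whatever $F$ is. Letting $d$ grow with $K$ gives the following.

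**Corollary 1.** *Fix $k\ge4$ and $\beta>0$. Learning $k$-learnable, $m^{-\beta}$-rank-testable networks with $p_{min},\eta\ge m^{-\beta}$ and $f_{min},n_{min}\ge1/2$ requires $m^{\Omega(\log m)}$ samples.*

Our construction spends $2^{\Theta(d)}$ latent variables on $d$ rounds of error amplification. One might hope to replace the tree by a chain, and so obtain a bound exponential in $n$. The next theorem rules this out in two settings that contain our examples.

**Theorem 2.** *There is an absolute constant $b$ with the following property. Consider networks with at most $n$ latent variables, where $n\ge2$, and with priors in $[p_{min},(\eta/n)^b]$. Then*

$$(n/\eta)^{O(\log n)}\;p_{min}^{-4}\;n_{min}^{-5}\;\log(m/\delta)$$

*samples suffice, with probability $1-\delta$, for either of these tasks:*

1. *learning the structure of a 5-learnable network;*
2. *deciding which variables are present, among a given quartet-learnable list of at most $n$ candidates with known failure probabilities.*

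*No assumption on depth, width or rank-testability is needed.*

Theorem 1 supplies hard instances of the first task when $k=5$, and of the second when $k=4$. Thus, in the worst case over $n,1/\eta,1/p_{min},1/n_{min}\le m$, both tasks take $m^{\Theta(\log m)}$ samples. The proof shows that errors in $q$ latent variables can be concealed only by $\Omega(q)$ further errors that are at most polynomially smaller. We make no claim about running time.

Finally, we turn to depth zero, the setting of Theorem 1 of JHS.

**Theorem 3.** *Let $m\ge13$, $\eta\le1/8$ and $p_{min},n_{min}\le1/2$. The number of samples needed to learn the structure of quartet-learnable networks of depth zero is*

$$\Theta\left(\frac{\log m}{n_{min}^3\,\eta^6\,\min(p_{min},\eta)^2}\right).$$

*The upper bound is attained in polynomial time, without rank-testability. The lower bound holds for networks that are $\zeta$-rank-testable for every $\zeta$.*

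In Eq. 2 with $d=0$, the exponents 2 of $1/p_{min}$ and 8 of $1/\eta$ are therefore each optimal, although their product is not needed. The optimal exponent of $1/n_{min}$ is 3, and $\zeta$ can be dropped.

## 4 Conclusion

Quartet-learnability and rank-testability do not imply polynomial sample complexity when the depth can grow. This is consistent with the guarantee of JHS, which is polynomial at fixed depth and width. Our hard networks have weak edges, rare causes and large width, so they give no lower bound in the depth when all other parameters are constant. We have not determined whether $m^{O(\log m)}$ samples suffice for all quartet-learnable networks with inverse polynomial parameters. Theorem 2 needs small priors, together with either a fifth child or known failure probabilities.

# Supplementary Material

## A The construction

**Proof of Lemma 1.** Take the Lagrange coefficients for evaluating a polynomial of degree at most $k$ at 1:

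$$\alpha_j=\prod_{i\ne j}\frac{1-z_i}{z_j-z_i}.$$

The exponents $1,L,\dots,kL$ are at least $L/2$ apart, and $(1-\eta)^{kL}\ge1/2$. Hence $|z_i-z_j|\ge\eta L/4$. Also $1-z_0=\eta$ and $1-z_i\le\eta kL$. So the factor with $i=0$ has modulus at most $4/L$, and every other factor has modulus at most $4k$. ∎

**Proof of Lemma 2.** *The list sums to $D$.* This holds after step 1, by the series for the logarithm. In step 2, Lemma 1 with $i=|S\cap Q|$ gives $g(S)=\sum_j\alpha_jg_j(S)$ for every $S$. The new variable adds

$$-c\alpha_0\,g_0+\sum_{r\ge2}\frac{(-1)^{r-1}}r\big(t^r-(t'_U)^r\big)g_0^r$$

to $D$. Adding $c\,g$ to this gives exactly the newly listed terms.

*A term of level $\ell$ has $|c|\le\tau\lambda^\ell$.* This holds in step 1 because $\tau\le\lambda$. In step 2 we have $|t'_U-t|\le A|c|\le A\tau\le t/2$, so $t'_U\in[t/2,2t]$. The new coefficients satisfy $|c\alpha_j|\le|c|\lambda$ and, for $r\ge2$,

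$$|t^r-(t'_U)^r|/r\le A|c|(2t)^{r-1}\le|c|\lambda^{r-1}.$$

*Size and failure probabilities.* Each variable lists at most $k+1$ terms at any one level. Processing a level therefore multiplies the number of variables by at most $k+2$. Since $r\le2^{r-1}$, induction shows that the vector of a level-$\ell$ term has entries $(1-\eta)^h$ with integers $0\le h\le2^\ell kL$. The latent variables thus have $h\le2^{d-1}kL\le L^2$.

*Depth.* Attach each $U\ne X$ to the variable that listed the term which $U$ cancels. This gives a tree rooted at $X$. The levels of the cancelled terms increase strictly along each branch, so the height is at most $d$. The children of $U$ in the network are its own block and the blocks of its ancestors. Hence only $U$ and its descendants have children in $Q_U$. Taking the generations as rounds, deepest first, verifies Definition 1 for both networks.

*Distance.* By Möbius inversion, every function $\Phi$ on subsets of $\mathcal O$ can be written uniquely as $\Phi(S)=\sum_{Y\cap S=\emptyset}\pi(Y)$. Define $\|\Phi\|=\sum_Y|\pi(Y)|$. Multiplying two functions convolves their signed measures under union, so $\|\Phi\Psi\|\le\|\Phi\|\,\|\Psi\|$. Every vector $g\in[0,1]^m$ comes from a product distribution and has norm 1. Likewise $\|N_{G'}\|=1$, and $\|N_G-N_{G'}\|$ is twice the total variation distance.

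At the end, each variable leaves at most $k$ interpolation terms, all of level $d$, and at most one power term of each level $\ell\ge d$. As $\lambda\le1/2$ and $\tau\le1/(4AL)$,

$$\|D\|\le L(k+2)\tau\lambda^d\le\lambda^d/4.$$

Eq. 3 now gives $\|N_G-N_{G'}\|\le e^{2\|D\|}-1\le\lambda^d\le L^{-d/2}$. ∎

## B Rank testability

**Proof of Lemma 3.** Fix a test matrix $M$ and the integers $h_{U,a}$. Treat the leak $\nu$, the edge unit $\eta$ and the two priors $p,p'$ as indeterminates. Then

$$N(S)=(1-\nu)^{|S|}\prod_U\Big(1-p_U\big[1-(1-\eta)^{\sum_{a\in S}h_{U,a}}\big]\Big).\tag{5}$$

By inclusion–exclusion, $s_3(M)$ is a polynomial with integer coefficients. Its degree in $\nu$ is at most 12. In each monomial, the total degree in the priors is at most the degree in $\eta$.

*Step 1: $s_3(M)$ is not divisible by $\eta^7$.* It suffices to prove this with all priors set to $1/2$. Call the observed variables $1,2,3,4$. Fix $\nu\in(0,1)$ and let $\eta\to0$. Encode the latent states by independent uniform signs $\sigma_U$, and put

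$$u_{Ui}=\frac{1-f_{U,i}}{1+f_{U,i}}=\frac{h_{U,i}}2\eta+O(\eta^2),\qquad \xi_i=\prod_U(1+u_{Ui}\sigma_U)-1.$$

Let $\mu_i$ be the probability that $i$ is off. Given the signs, the law of $i$ is $E_i(1,\xi_i)^T$, where

$$E_i=\begin{pmatrix}\mu_i&\mu_i\\1-\mu_i&-\mu_i\end{pmatrix},\qquad E_i^{-1}=\begin{pmatrix}1&1\\x&-1\end{pmatrix}+O(\eta),\qquad x=\frac\nu{1-\nu}.$$

Write $[S]=\mathbb E\prod_{i\in S}\xi_i$, which does not depend on $\nu$. Then $M=(E_1\otimes E_2)\,\Xi\,(E_3\otimes E_4)^T$. With rows indexed by $\emptyset,1,2,12$ and columns by $\emptyset,3,4,34$,

$$\Xi=\begin{pmatrix}1&0&0&[34]\\0&[13]&[14]&[134]\\0&[23]&[24]&[234]\\ {[12]}&[123]&[124]&[1234]\end{pmatrix}.$$

Since $s_3$ is the trace of the adjugate,

$$s_3(M)=(\mu_1\mu_2\mu_3\mu_4)^2\sum_{R,C}\Gamma_{R,C}\operatorname{cof}_{R,C}(\Xi),\tag{6}$$

where

$$\Gamma=(E_1^{-1}E_3^{-T})\otimes(E_2^{-1}E_4^{-T})=J\otimes J+O(\eta),\qquad J=\begin{pmatrix}2&x-1\\x-1&x^2+1\end{pmatrix}.$$

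The pair moments are $O(\eta^2)$. The triple and quadruple moments are $O(\eta^4)$, since monomials of odd degree in the signs have mean zero. Put

$$\Theta=[13][24]-[14][23],\qquad \Omega=[1234]-[12][34].$$

The cofactor at $(12,34)$ is $\Theta$, and every other cofactor is $O(\eta^6)$. If $\Theta$ is not $O(\eta^6)$, then it dominates Eq. 6 and we are done.

Suppose that $\Theta=O(\eta^6)$. Then the cofactors in row or column $\emptyset$ are $O(\eta^8)$. Among the other positions, the entry of $J\otimes J$ is divisible by $x^2+1$ except at $(1,4)$ and $(2,3)$, where it is $(x-1)^2$. Up to $O(\eta^8)$, the cofactors there are $-[23]\,\Omega$ and $-[14]\,\Omega$.

The coefficient of $\eta^6$ in the sum in Eq. 6 is therefore a polynomial in $x$ that is congruent to $-c(x-1)^2$ modulo $x^2+1$, where $c$ is the coefficient of $\eta^6$ in $([14]+[23])\,\Omega$. Now

$$[ij]=\sum_Uu_{Ui}u_{Uj}+O(\eta^4),\qquad \Omega=\sum_{U\ne V}u_{U1}u_{V2}\,(u_{U3}u_{V4}+u_{U4}u_{V3})+O(\eta^6).$$

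All the summands are nonnegative. Definition 2 provides a parent $U$ of all four variables and a different parent $V$ of 2 and 3, so $c>0$. The polynomial in $x$ is thus nonzero, which proves Step 1.

*Step 2: one monomial dominates.* Substitute $(\nu,\eta,p,p')=(\gamma,\gamma^{e_1},\gamma^{e_2},\gamma^{e_3})$. Each monomial becomes $\gamma^w$ for a *weight* $w$, and distinct monomials have distinct weights. By Step 1, the least weight $w_0$ that occurs is at most $12+6e_1+6e$. Its coefficient is a nonzero integer. Only finitely many monomials lie below any given weight. So all the other weights that occur are at least $w_0+g$, where $g>0$ depends only on $e_1,e_2,e_3$.

By Eq. 5, $s_3(M)$ is bounded by an absolute constant on the complex polydisc of radius $L^{-2}$. A monomial's degree is at most its weight, so Cauchy's estimate bounds its contribution by $O((L^2\gamma)^w)$. When $L^2\gamma\le1/2$, the monomials of weight above $w_0$ together contribute at most $C'(L^2\gamma)^{w_0+g}$, where $C'$ depends only on $e_1,e_2,e_3$. If $B_0$ is large enough, this is at most $\gamma^{w_0}/2$. ∎

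## C Sample complexity analysis

### C.1 The lower bound

**Proof of Theorem 1.** Put $w_i=12+6e_1+6e_i$ for $i=2,3$. Choose exponents as in Lemma 3, with $e_2\ge b(e_1+1)+1$ and $e_3\ge w_2+2$. Let $B=\max(B_0,4)$ and $B'=B(w_3+1)$, and set

$$L=\lfloor K^{1/B'}\rfloor,\qquad\gamma=L^{-B},\qquad\eta=\gamma^{e_1}.$$

Let $t$ and $\tau$ be the odds of the priors $\gamma^{e_2}$ and $\gamma^{e_3}$. If $C$ is large enough, then Eq. 4 holds and $L\ge K^{1/(2B')}$. Run Algorithm 1, with all leaks equal to $\gamma$. Lemma 2 gives the size and the depth, and bounds the distance by $K^{-d/(4B')}$.

By Lemma 3, the test matrices of $G$ have $|s_3|\ge\gamma^{w_3}/2$. Those of $G$ with $X$ deleted have $|s_3|\ge\gamma^{w_2}/2$. Passing from the latter network to $G'$ changes each prior by at most $A\tau$, so it changes each matrix entry by at most $LA\tau\le\gamma^{w_2+1}$. As $s_3$ is a signed sum of 24 products of three entries, it changes by at most $72\gamma^{w_2+1}\le\gamma^{w_2}/4$.

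In both networks, $\zeta$, $\eta$ and $p_{min}$ are therefore at least $\gamma^{w_3+1}=L^{-B'}\ge1/K$. All priors are at most $4\gamma^{e_2}\le(\gamma\eta)^b\le(\eta/n)^b$. Also $f_{min}\ge1-L^2\eta\ge1/2$ and $n_{min}\ge1-\gamma-4L\gamma\ge1/2$.

An estimator that succeeds on both networks separates the laws of its samples by $1/3$ in total variation. With $j$ samples, that distance is at most $jK^{-d/C}$. ∎

**Proof of Corollary 1.** Enlarge $C$ so that $2^C\ge k(k+2)$. Take $K=m^{\min(\beta,1)}$ and $d=\lfloor(\log_2K)/C\rfloor$. The networks have at most $m$ observed variables, and we add parentless ones to reach $m$. ∎

### C.2 Preliminary results

Define the *interactions* $\kappa_T=\sum_{S\subseteq T}(-1)^{|S|}\log N(S)$. For $|T|\ge2$, Eq. 1 gives $\kappa_T=\sum_U\kappa_T(U)$, where

$$\kappa_T(U)=\sum_{S\subseteq T}(-1)^{|S|}\log\big(1+t_Uf_U(S)\big)=\sum_{r\ge1}\frac{(-1)^{r-1}}r\,t_U^r\prod_{a\in T}(1-f_{U,a}^r).\tag{7}$$

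This vanishes unless $U$ is a parent of all of $T$.

For $x,y\in[0,1]$ we have $1-p+pxy\ge(1-p+px)(1-p+py)$, and hence $N(S)\ge n_{min}^{|S|}$. By the multiplicative Chernoff bound, for fixed $j$ and $\epsilon\le1$,

$$O\big(n_{min}^{-j}\,\epsilon^{-2}\log(m/\delta)\big)\tag{8}$$

samples estimate all the $\kappa_T$ with $|T|\le j$ to within $\epsilon$, with probability $1-\delta$.

From here through Section C.4, put $H=n/\eta\ge2$, $\omega=2H^{-b}$ and $\beta=10^{-5}$. Write $v=1-f_U$, so that $v_a\ge\eta$ on the children of $U$. Norms are sup norms. Exponents written $O(1)$ are absolute constants that do not depend on $b$.

**Lemma 4.** *Let $v,v'\in[0,1]^Y$ both be at least $\eta$ on a set $Q\subseteq Y$ with $|Q|\ge3$. For reals $\xi,\xi'$ and $|T|\le3$, put $z_T=\xi v(T)-\xi'v'(T)$. Suppose that $|z_T|\le s$ whenever $|T\cap Q|\ge2$. Then $|\xi-\xi'|$, $|\xi|\,\|v-v'\|$ and all the $|z_T|$ are at most $11\eta^{-4}s$. If $v=v'$, then $|Q|\ge2$ suffices.*

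*Proof.* Given $y$, choose a pair $T\subseteq Q$ that avoids it. The identity

$$z_{T\cup\{y\}}-v'_yz_T=\xi\,v(T)\,(v_y-v'_y)$$

gives $|\xi|\,\|v-v'\|\le2\eta^{-2}s$. This step is unnecessary if $v=v'$. Next write $z_T=\xi\,(v(T)-v'(T))+(\xi-\xi')\,v'(T)$. For a pair in $Q$, this gives $|\xi-\xi'|\le5\eta^{-4}s$. For general $T$, it then gives the last bound. ∎

**Lemma 5.** *Let $1\le q\le n$. A unitriangular matrix $P$ of order at most $2q$, with entries bounded by $H^{O(1)}$, satisfies $\|Py\|\ge H^{-O(1)}\|y\|$ on a subspace of codimension at most $\beta q$.*

*Proof.* The singular values have product 1 and are at most some $s=H^{O(1)}$ with $s\ge2$. So at most $\beta q$ of them are below $s^{-2/\beta}$. Take the span of the other right singular vectors. Changing norms costs a factor $H^{O(1)}$. ∎

### C.3 Error growth

**Lemma 6.** *Let $b$ be a large enough absolute constant. Consider a 5-learnable family of at most $n$ latent variables. Give each variable two settings $(t,v)$ and $(t',v')$, with the same children and with $0\le t,t'\le\omega$. Put $c_U=\max(|t-t'|,\ t\|v-v'\|)$. Suppose that*

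$$\Big|\sum_U\big(\kappa_T(U)-\kappa'_T(U)\big)\Big|\le\epsilon$$

*for every $T$ of size at most 5 that is private to some member. Then $\max_Uc_U\le H^{O(\log n)}\epsilon$. If $v=v'$ for every member, then 4-learnability suffices.*

*Proof.* Let $\mu^{U,r}_T$ be the difference between the $r$th terms of Eq. 7 in the two settings. We call $(U,r)$ a *piece*. For $|T|\le5$,

$$|\mu^{U,r}_T|\le6c_U\omega^{r-1}.\tag{9}$$

Fix a threshold $\theta>0$. Let $\mathcal A=\{U:c_U\ge\theta\}$, and suppose that $q=|\mathcal A|\ge1$. Let $\mathcal B$ be the set of pieces with $c_U\omega^{r-1}\ge\theta/\Lambda$, excluding the pieces $(U,1)$ with $U\in\mathcal A$. We claim that, for a suitable $\Lambda=H^{O(1)}$,

$$\theta\ge\Lambda\epsilon\quad\Longrightarrow\quad|\mathcal B|\ge\beta q.\tag{10}$$

*Splitting the observed variables.* Apply Lemma 4 with $Y=\mathcal O$, $\xi=t$ and $\xi'=t'$. Each $U\in\mathcal A$ has a pair $e_U\subset Q_U$ and a set $T_U$ disjoint from it, with $|T_U|\le1$, such that

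$$|\mu^{U,1}_{e_U\cup T_U}|\ge\eta^4c_U/11.$$

Put each observed variable in a set $R$ independently with probability $\rho=1/40$. Call $U\in\mathcal A$ *good* if $R\cap(Q_U\cup T_U)=e_U$, and *bad* if $|R\cap Q_U|\ge3$. The first event has probability at least $\rho^2(1-\rho)^4\ge0.9\rho^2$. The second has probability at most $10\rho^3=\rho^2/4$. We can therefore fix $R$ so that

$$\#\text{good}-2\,\#\text{bad}\ge q/4000.$$

For a vector $\alpha$ indexed by the good variables, define

$$x^{U,r}(\alpha)_T=\sum_{V\text{ good}}\alpha_V\,\mu^{U,r}_{e_V\cup T},\qquad T\subseteq\mathcal O\setminus R,\quad|T|\le3.$$

Each piece is a difference of two product functions, so the linear map $x^{U,r}$ has rank at most 2. Every set $e_V\cup T$ is private to $V$, so

$$\Big\|\sum_{U,r}x^{U,r}(\alpha)\Big\|\le n\epsilon\|\alpha\|.\tag{11}$$

*Some first piece is large.* For good $U$ and $V$, consider the ratio $\mu^{U,1}_{e_V\cup T_U}/\mu^{U,1}_{e_U\cup T_U}$. It vanishes when $U$ is later than $V$, and its modulus is at most $66\eta^{-4}$. These ratios form a unitriangular matrix. By Lemma 5, after imposing at most $\beta q$ linear conditions on $\alpha$,

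$$\max_{U\text{ good}}\|x^{U,1}(\alpha)\|\ge H^{-O(1)}\theta\|\alpha\|.\tag{12}$$

*The first pieces do not cancel.* Let $\mathcal A_0$ consist of the members of $\mathcal A$ that are not bad. It includes the good ones. For $U\in\mathcal A_0$, let $Z_U$ be the image of $x^{U,1}$. Apply Lemma 4 with $Y=\mathcal O\setminus R$ and $Q=Q_U\setminus R$. It shows that the largest modulus of a coordinate private to $U$ is a norm on $Z_U$, within a factor $11\eta^{-4}$ of the sup norm.

Choose an Auerbach basis for this norm, that is, a basis of unit vectors whose coordinate functionals have norm one. By Hahn–Banach, extend these functionals so that they keep norm one and read only the coordinates private to $U$. They then vanish on $Z_V$ for every later $V$.

Evaluating all these functionals on all these basis vectors gives a unitriangular matrix of order at most $2q$, with entries bounded by $11\eta^{-4}$. Apply Lemma 5 to the vector of coordinates of the $x^{U,1}(\alpha)$, which is linear in $\alpha$. After at most $\beta q$ more conditions,

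$$\Big\|\sum_{U\in\mathcal A_0}x^{U,1}(\alpha)\Big\|\ge H^{-O(1)}\max_{U\in\mathcal A_0}\|x^{U,1}(\alpha)\|.\tag{13}$$

*Counting dimensions.* Suppose that $\theta\ge\Lambda\epsilon$ and $|\mathcal B|<\beta q$. Require also that $x^{U,r}(\alpha)=0$ for every piece in $\mathcal B$, and for the first piece of every bad variable. In all we have imposed at most $2\,\#\text{bad}+4\beta q<\#\text{good}$ conditions, so some $\alpha$ with $\|\alpha\|=1$ meets them.

Every piece that is neither annihilated nor included in Eq. 13 has $c_U\omega^{r-1}<\theta/\Lambda$. By Eq. 9 and $\omega\le1/2$, these pieces contribute at most $12n^2\theta/\Lambda$ to the sum in Eq. 11. Eqs. 11–13 then give

$$H^{-O(1)}\theta\le n\epsilon+12n^2\theta/\Lambda\le13n^2\theta/\Lambda.$$

This is false when $\Lambda$ is a large enough fixed power of $H$, which proves Eq. 10.

*Iterating.* Choose an integer $g\ge1$ with $\sum_{r\ge1}(1+\beta/2)^{1-gr}\le\beta/2$. Then choose $b$ so that $\omega\le\Lambda^{-g}$. We may assume that some $c_U$ is positive. For each integer $i$, put

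$$\theta_i=\Lambda^{-i}\max_Uc_U,\qquad q_i=\#\{U:c_U\ge\theta_i\}.$$

Thus $q_0\ge1$, and $q_i=0$ for $i<0$. At threshold $\theta_i$, a piece $(U,r+1)$ in $\mathcal B$ has $c_U\ge\theta_{i+1-gr}$. So whenever $i\ge0$ and $\theta_i\ge\Lambda\epsilon$, Eq. 10 gives

$$\beta q_i\le q_{i+1}-q_i+\sum_{r\ge1}q_{i+1-gr}.$$

We conclude by induction that $q_{i+1}\ge(1+\beta/2)q_i$ for all such $i$, because the earlier cases bound the last sum by $\beta q_i/2$. Since $q_i\le n$, we must have $\theta_i<\Lambda\epsilon$ for some $i=O(\log n)$. ∎

### C.4 Recovering the structure

**Proof of Theorem 2.** Put $\epsilon=p_{min}^2H^{-C\log n}$, for a large constant $C$. Estimate all the $\kappa_T$ with $2\le|T|\le5$ to within $\epsilon/2$, and output any network in the class that fits the estimates to this accuracy. Eq. 8 gives the stated sample size. It remains to show that two networks $G,G'$ in the class have the same structure if these interactions agree to within $\epsilon$.

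For the second task, give the absent candidates odds zero. Lemma 6 then yields $|t_U-t'_U|<p_{min}$ for every candidate, as required.

For the first task, let $T$ be a set of children of $U$ with $2\le|T|\le5$. Eq. 7 gives $\kappa_T(U)=t\,v(T)\,\Psi_T$, where

$$\Psi_T=1+\sum_{r\ge2}\frac{(-t)^{r-1}}r\prod_{a\in T}(1+f_a+\dots+f_a^{r-1}).$$

Throughout the region $0<t\le\omega$, $0<v_a\le1$, we have $\Psi_T=1+O(\omega)$, and the derivatives of $\log\Psi_T$ with respect to $\log t$ and $\log v_a$ are $O(\omega)$. In particular, for large $b$,

$$\kappa_T(U)\ge p_{min}\,\eta^{|T|}/2.\tag{14}$$

Suppose that the first $j\ge0$ variables of $G$ have been paired with distinct variables of $G'$ that have the same children. Suppose also that no unpaired variable of $G'$ has two children in any of their sets $Q_U$. Only paired variables contribute on the private sets of these $j$ variables, so Lemma 6 applies to them.

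Now delete the paired variables from both networks. By Eq. 9, the remaining interactions agree to within $\epsilon'=H^{O(\log n)}\epsilon$. This bound does not depend on $j$. By the choice of $C$, we can make $\epsilon'$ an arbitrarily small constant multiple of $p_{min}^2\eta^7$.

If nothing remains of $G$, then Eq. 14 shows that nothing remains of $G'$. Otherwise, let $U$ be the next variable of $G$. By Eq. 14, some remaining variable of $G'$ has two children in $Q_U$. Let $V$ be the first such variable in the order of $G'$, and let $Q_V$ be its own set of five children. If $|T|\le5$ and $T$ is private to both $U$ and $V$, then no other remaining variable contributes. Hence

$$|\kappa_T(U)-\kappa_T(V)|\le\epsilon'.\tag{15}$$

Let $T_0$ be the union of a pair in $Q_V$ and a pair of children of $V$ in $Q_U$. Applying Eqs. 14 and 15 to $T_0$, and to each $T_0\cup\{y\}$, shows that $U$ and $V$ have the same children.

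Let $(t,v)$ and $(t',v')$ be their parameters. Let $s$ be the largest of $|\log(t/t')|$ and the $|\log(v_y/v'_y)|$ over their children $y$. Put $\epsilon''=2\epsilon'/(p_{min}\eta^5)$. For sets of children as in Eq. 15,

$$\Big|\log\frac{t\,v(T)}{t'\,v'(T)}\Big|\le\epsilon''+O(\omega)s.$$

Every child $y$ is avoided by such a set $T$ of size at most 4. Comparing $T$ with $T\cup\{y\}$ bounds $|\log(v_y/v'_y)|$ by twice the right side. Substituting back bounds $|\log(t/t')|$ by nine times the right side. For large $b$, it follows that $s\le18\epsilon''$.

On any pair $e\subset Q_U$ we now have $|\kappa_e(U)-\kappa_e(V)|=O(\epsilon'')$. So the remaining variables of $G'$ other than $V$ contribute at most $\epsilon'+O(\epsilon'')<p_{min}\eta^2/2$ to $\kappa_e$. By Eq. 14, none of them has two children in $Q_U$. Pairing $U$ with $V$ completes the induction. ∎

### C.5 Depth zero

**Proof of Theorem 3.** Put $\Delta=\eta^3\min(p_{min},\eta)$ and $\varphi(x)=\log(1+e^x)$. By Eq. 7,

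$$\kappa_T(U)=\int\varphi^{(|T|)}\Big(\log t_U-\sum_{a\in T}y_a\Big)\,dy,\tag{16}$$

where each $y_a$ runs over $[0,-\log f_{U,a}]$. With $u=e^x$, we have $\varphi'''(x)=u(1-u)/(1+u)^3$, which is nonnegative for $x\le0$.

*Upper bound.* For three children of $U$, restrict the integral to $y_a\in[\eta/2,\eta]$. There $u\ge p_{min}/2$ and $1-u\ge\eta$, so $\kappa_T(U)\ge\Delta/256$. By Eq. 8, $O(n_{min}^{-3}\Delta^{-2}\log m)$ samples therefore determine which triples have a common parent.

For each pair $e$ that lies in such a triple, let $C(e)$ be the union of all such triples containing $e$. This is the union of the child sets that contain $e$. Process the pairs in order of increasing $|C(e)|$, and output $C(e)$ unless $e$ lies in a set already output.

We show by induction that exactly the child sets are output. A pair with one common parent can only produce that parent's child set. A pair in $Q_U$ lies in no other child set, so the child set of $U$ has been output once that pair is processed. For the same reason, no child set contains another. If $e$ has several common parents, then $C(e)$ is thus strictly larger than each of their child sets. Those sets have already been output, and $e$ is skipped.

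*Lower bound.* Take two different labelings of the projective plane of order 3 on the same 13 points. Each has 13 lines of four points. Every point is on four lines, and every pair is on exactly one. Make each line a latent variable, with failure probabilities $1-\eta$. Use prior $p=p_{min}$ if $p_{min}\le\eta$, and $p=1/2$ otherwise. Choose the leak so that $(1-\nu)(1-p\eta)^4=n_{min}$, which gives $n_{min}\le1-\nu\le\frac43n_{min}\le\frac23$.

No two latent variables share two children. So both networks have depth zero, and Definition 2 holds vacuously.

Their interactions of orders 1 and 2 agree. Those of order 3 are $O(\Delta)$ by Eq. 16, since $u=O(p)$ always, and $1-u=O(\eta)$ when $p=1/2$. Those of order 4 are $O(p\eta^4)=O(\Delta)$, and the higher ones vanish. By Möbius inversion, the two values of $N(S)$ agree for $|S|\le2$, and differ by $O(\Delta\,n_{min}^{|S|})$ otherwise.

By inclusion–exclusion, the probabilities that exactly the set $S$ is off differ by $O(\Delta\,n_{min}^{\max(|S|,3)})$. Each is $\Omega(n_{min}^{|S|})$, as the event that all latent variables are off shows. The chi-square divergence between the two distributions is therefore $\chi^2=O(\Delta^2n_{min}^3)$.

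Now use $q=\lfloor m/13\rfloor$ disjoint blocks of 13 points, leaving any other observed variables parentless. Let $P_0$ use the first labeling on every block, and let $P_i$ use the second on block $i$ only. With $j$ samples, independence of the blocks gives

$$\chi^2\Big(\frac1q\sum_{i=1}^qP_i^{\otimes j}\ \Big\|\ P_0^{\otimes j}\Big)=\frac{(1+\chi^2)^j-1}q.$$

A successful learner separates these two laws by $1/3$ in total variation, so this divergence is at least $4/9$. Hence $j\chi^2\ge\log(1+4q/9)=\Omega(\log m)$. ∎
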